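\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite,algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asm}{\bf Assumption}
\newtheorem{rem}{\bf Remark}

\title{\LARGE \bf Network Size Estimation without Identifiers from Almost
Every Initial State: Polynomial Time on Fixed Balanced Graphs and
Convergence under Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that identical agents with no identifiers, no global information,
and one scalar state each can elect a leader and obtain the exact network
size in polynomial time. The agent dynamics is a fixed rational function of
the usual diffusive coupling. On every fixed, balanced, strongly connected
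graph, it succeeds from an open set of initial conditions of full measure.
If the initial states are independent with bounded densities, it succeeds
with high probability within a time polynomial in the network size and the
initial disagreement. We then give a four-state algorithm, with bounded
solutions, for balanced and uniformly jointly connected graphs that never
stop switching. For each state-independent switching signal, it elects a
leader and obtains the size in finite time from almost every initial
condition; no time bound is claimed for this algorithm. Symmetry makes an
exceptional set unavoidable. Both designs rest on a nonlinear diffusion that
concentrates a conserved mass at one agent.
\end{abstract}

\section{Introduction}\label{sec:intro}
The number $N$ of agents enters the design of many distributed estimators and
controllers. A network meant for plug-and-play operation must therefore find
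$N$ by itself. Lee, Kim, Lee, and Shim \cite{source} formulated two
requirements for this task, to which we add a third:
\begin{itemize}
\item[(F1)] (Decentralized design) No global quantity is used in the design.
\item[(F2)] (Initialization-free) No prescribed initial state is needed.
\item[(F3)] (Anonymity) All agents have the same deterministic dynamics, with
no identifiers and no designated leader.
\end{itemize}
The algorithm of \cite{source} attains (F1) and (F2) on fixed undirected
graphs by means of distinct integer identifiers. The largest identifier both
selects a leader and supplies a sufficiently large coupling gain.

Identifiers are introduced there because of a classical obstruction
\cite{angluin,hot}: anonymous agents that start from a common state cannot
tell a ring of three from a ring of four. This obstruction concerns a null
set of initial conditions, so we understand (F2) as success from {\it almost
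every} initial condition. That alone would be a weak guarantee. An algorithm
could treat its initial values as names and depend on storing them perfectly.
It could also take exponentially long, as gradient descent can when it passes
a sequence of saddle points \cite{du}. The aim of this paper is to show that
anonymous counting can be done in polynomial time by a very simple dynamics
that tolerates disturbances, and that it remains possible when the links keep
changing.

Our first algorithm is the single equation
\begin{align}\label{eq:x}
\dot x_i=\phi\Big(2+\sum_{j\in\cN_i}(x_j-x_i)\Big),\qquad
\phi(u):=\frac{u}{1+u^2},
\end{align}
where $\cN_i$ is the set of agents heard by agent $i$. Call the argument of
$\phi$ the {\it mass} $m_i$ of agent $i$. On a balanced graph, the masses add
up to $2N$ whatever the states are. On a fixed graph, they obey
\begin{align}\label{eq:m}
\dot m_i=\sum_{j\in\cN_i}\big(\phi(m_j)-\phi(m_i)\big).
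\end{align}
Since $\phi$ decreases beyond $1$, a heavy agent draws mass from a less heavy
one, while the light agents pass the mass along. One agent ends up with
almost all of it and becomes the leader. At the same time the values
$\phi(m_i)$ reach consensus near $1/(2N)$. Thus every agent reads $N$ from
its own velocity.

We prove the following.
\begin{enumerate}
\item On a fixed, balanced, strongly connected graph, \eqref{eq:x} yields a
unique leader and the exact size from almost every initial condition
(Theorem~\ref{thm:fixed}). If, for example, the $x_i(0)$ are independent and
uniform on $[0,1]$ and the degrees are at most $\Delta$, then with
probability at least $1-\delta$ the outputs are permanently correct after
time
\begin{align}\label{eq:order}
O\big(\Delta^5N^6(N\ln N+\ln(1/\delta))\big).
\end{align}
They then remain correct under persistent disturbances of inverse polynomial
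size.
\item On balanced, uniformly jointly connected switching graphs, a four-state
algorithm yields a unique leader and the exact size from almost every initial
condition (Theorem~\ref{thm:switch}). It needs no dwell time and no knowledge
of the connectivity window. The switching must not depend on the states, and
we obtain no bound on the settling time.
\end{enumerate}
Both results follow from an analysis of \eqref{eq:m} on switching graphs
(Theorem~\ref{thm:flow}). With total mass $2N$, this system has $2^N-1$
equilibria, only $N$ of which have a unique leader. The main technical step
bounds the volume of the initial conditions that come close to any of the
others. The bound grows polynomially with the elapsed time. The exponential
growth given by Gronwall's inequality would be too fast for our purpose.

\subsection{Literature Survey}
Estimators based on average consensus need a leader and a particular initial
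state \cite{shames}. Those based on blended dynamics remove the
initialization but keep the leader \cite{lee18,heo}. The closest work is
\cite{source}, which elects the leader using identifiers and, in return,
converges from every initial condition. For anonymous agents, estimators
based on extrema of random numbers are statistical rather than exact
\cite{varagnolo,deplano}, and the identification method of \cite{garin}
stores a data record that grows with $N$.

In distributed computing, anonymous dynamic networks with a leader can count
in polynomial \cite{kowalski} and even linear time \cite{diluna}. These
algorithms are initialized, and the latter stores a history of the network.
The leaderless self-stabilizing algorithm of \cite{diluna2} computes the
frequencies of the inputs, which do not determine $N$. Randomized protocols
can break symmetry, both for self-stabilizing election \cite{dolev,blin} and
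for counting \cite{berenbrink}, by making random choices during the run. We
do not compete with the running times of such digital protocols. Our agents
are deterministic differential equations of fixed dimension, and randomness
enters only through the initial state.

The flow \eqref{eq:m} is not new. On lattices it is a discrete form of the
Perona--Malik equation \cite{perona}. Its energy, the permanent loss of
spikes, and the role of single-spike equilibria are familiar in that setting
\cite{witelski,greer}. The results of \cite{greer,slepcev} limit how
{\it fast} it can coarsen, whereas we need the opposite kind of bound, on
general and switching graphs. A different mass-conserving competition is
studied in \cite{chen}; there, several nonadjacent winners can survive.

We also borrow three standard ideas. Writing a conserved quantity as local
data plus a Laplacian term comes from dynamic average consensus \cite{kia}.
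Inequality \eqref{eq:kato} below is the Kato inequality used to prove
$\ell^1$ contraction of monotone diffusions. Counting by unit sources and one
sink, used in our second algorithm, is the idea of \cite{lee18}. To our
knowledge, the two algorithms, the volume estimate, and the resulting time
bound are new.

\subsection{Notation and Preliminaries}
We write $1_N$ for the vector of ones, $\|\cdot\|_1$ for the $\ell^1$ norm,
and $\lceil\cdot\rfloor$ for rounding to the nearest integer. We set
$\sgn0=0$ and $\chi(u):=\min\{1,\max\{0,u\}\}$. Scalar functions act on
vectors entrywise. The hyperplane $H_M:=\{m\in\R^N:\sum_im_i=M\}$ carries the
Lebesgue measure $\vol$ of any $N-1$ of its coordinates. This measure does
not depend on which coordinate is omitted.

The graph $\mathcal G(t)$ is an unweighted digraph on $\cN=\{1,\dots,N\}$
with $N\ge2$. Let $w_{ij}(t)=1$ if $j\in\cN_i(t)$, and $w_{ij}(t)=0$
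otherwise. The Laplacian is given by $(\cL x)_i=\sum_jw_{ij}(x_i-x_j)$. The
graph is {\it balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$, as every
undirected graph is. The largest in-degree over all times is $\Delta$.
Throughout, $\mathcal G(\cdot)$ is a given function of time with finitely
many switches on each bounded interval.

The function $\phi$ satisfies $|\phi|\le\phi(1)=1/2$ and $|\phi'|\le1$. It is
strictly increasing on the {\it inner branch} $[-1,1]$ and strictly
decreasing on the {\it outer branches} $(-\infty,-1]$ and $[1,\infty)$. Agent
$i$ is a {\it candidate} if $m_i>1$, and $S(m)$ is the set of candidates.

We use one external result \cite[Theorem~1]{moreau}. Consider
$\dot v_i=\sum_ja_{ij}(t)(v_j-v_i)$ with bounded, piecewise continuous
$a_{ij}\ge0$. Suppose that there are a root node and $\alpha,T>0$ such that,
for every $t$, each node can be reached from the root along edges $(j,i)$
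with $\int_t^{t+T}a_{ij}>\alpha$. Then the set of consensus states is
uniformly exponentially stable.

\subsection{Organization}
Section~\ref{sec:alg} gives the algorithms and the main results.
Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con}
concludes. The Appendix contains the analysis of \eqref{eq:m}.

\section{Distributed Algorithms for\\ Anonymous Network Size Estimation}
\label{sec:alg}
We make one assumption on the network.

\begin{asm}\label{asm}
The graph $\mathcal G(t)$ is balanced at all times. There is $T\ge1$ such
that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}w_{ij}\ge1$ form
a strongly connected graph on $\cN$.
\end{asm}

The second part is uniform joint connectivity; any other positive threshold
reduces to $1$ by enlarging $T$. A fixed, balanced, strongly connected graph
satisfies the assumption with $T=1$. The agents know none of $N$, $\Delta$,
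and $T$.

\subsection{Proposed Algorithms}
Algorithm~\ref{alg:fixed} is intended for fixed graphs. It has no parameter
to tune and uses relative states only.

\begin{algorithm}
\caption{Agent $i$ on a fixed graph}\label{alg:fixed}
{\bf State:} $x_i\in\R$

{\bf Dynamics:}
\[
m_i:=2+\sum_{j\in\cN_i}(x_j-x_i),\qquad \dot x_i=\phi(m_i)
\]
{\bf Communicate:} $x_i$

{\bf Output:} size $\lceil(m_i+1/m_i)/2\rfloor$ (or $0$ if $m_i=0$); leader
if $m_i>1$
\end{algorithm}

When links switch, the masses in Algorithm~\ref{alg:fixed} jump.
Algorithm~\ref{alg:switch} therefore keeps $m_i$ as a state. The total mass
is then arbitrary. It says nothing about $N$, and it may be too small to
support a leader. Three more states resolve these two issues.

\begin{algorithm}
\caption{Agent $i$ on a switching graph}\label{alg:switch}
{\bf State:} $(m_i,y_i,r_i,z_i)\in\R^4$

{\bf Dynamics:} with $b_i:=\chi(m_i-2)$ and $c_i:=\chi(m_i-1)$,
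\begin{subequations}\label{eq:alg2}
\begin{align}
\dot m_i&=\chi(-\cos2\pi r_i)+\sum_{j\in\cN_i}\big(\phi(m_j)-\phi(m_i)\big)
\label{eq:2m}\\
\dot y_i&=1-b_iy_i+\sum_{j\in\cN_i}(y_j-y_i)\label{eq:2y}\\
\dot r_i&=\sin^2\pi r_i+\chi(y_i-r_i)+\sum_{j\in\cN_i}\chi(r_j-r_i)
\label{eq:2r}\\
\dot z_i&=c_i\frac{b_iy_i-z_i}{20(1+r_i^2)}+(1-c_i)\sum_{j\in\cN_i}(z_j-z_i)
\label{eq:2z}
\end{align}
\end{subequations}
{\bf Communicate:} $\phi(m_i)$, $y_i$, $r_i$, $z_i$

{\bf Output:} size $\lceil z_i\rfloor$; leader if $m_i>1$
\end{algorithm}

In \eqref{eq:2y}, every agent is a unit source and the heavy agents are
sinks, so $y$ grows when no heavy agent exists. The threshold $r_i$ then
climbs from one integer to the next, and each step injects mass through the
first term of \eqref{eq:2m}. Once a leader exists, it absorbs $N$ units of
$y$ per unit time on average. Equation \eqref{eq:2z} filters this rate at the
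leader and spreads the result.

\begin{rem}\label{rem:sym}
An exceptional set of initial conditions is unavoidable. Consider any
dynamics $\dot\xi_i=f(\xi_i,\sum_{j\in\cN_i}g(\xi_i,\xi_j))$ with unique
solutions, whose output depends on the same two arguments. From a common
initial state, all agents on the undirected rings of sizes three and four
follow the same trajectory. Their outputs cannot settle at the correct size
on both rings. This is the argument of \cite{angluin,hot}.
\end{rem}

\subsection{Analysis and Main Results}
We begin with the flow \eqref{eq:m}, which preserves each $H_M$ on a balanced
graph. Let $M\ge2N$. For $1\le k\le N$, the function
\[
F_k(s):=ks+(N-k)/s,\qquad s\ge1,
\]
is convex and unbounded, and $F_k(1)=N<M$. Hence $F_k(s)=M$ has a unique root
$s_k>1$. Since $ks\le F_k(s)\le Ns$, we have $2\le s_k\le M/k$. For a set $S$
of $k$ agents, let $m^S\in H_M$ have the entries $s_k$ on $S$ and $1/s_k$
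elsewhere. Because $\phi(s)=\phi(1/s)$, this point is an equilibrium on every
graph. For a bound $B\ge M$ on $\|m\|_1$, define
\begin{align}\label{eq:theta}
\theta:=2^{14}N\Delta T^2B^4.
\end{align}
The following theorem is proved in Appendix~\ref{app:flow}.

\begin{thm}\label{thm:flow}
Under Assumption~\ref{asm}, the system \eqref{eq:m} has the following
properties.
\begin{itemize}
\item[(a)] Every solution converges, and $S(m(t))$ never gains an element.
The initial conditions for which two or more candidates remain forever form a
null set in $\R^N$ and in every $H_M$.
\item[(b)] Let $2N\le M\le B$, $m(t_0)\in H_M$, and $\|m(t_0)\|_1\le B$. If
$S(m(t_0))=\{l\}$, then for all $t\ge t_0$ we have $S(m(t))=\{l\}$ and
\[
\|m(t)-m^{\{l\}}\|_1\le
\sqrt\theta\,e^{-\frac{t-t_0}\theta}\|m(t_0)-m^{\{l\}}\|_1.
\]
\item[(c)] Let $2N\le M\le B$ and $\sigma,\delta\in(0,1]$. Let $m(0)$ be
random in $H_M$, with density at most $\sigma^{-N}$ and $\|m(0)\|_1\le B$.
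Define
\begin{align}\label{eq:T1}
T_1:=33N\theta\Big(N\ln\frac\theta\sigma+\ln\frac1\delta\Big).
\end{align}
With probability at least $1-\delta$, there is an agent $l$ such that
$S(m(t))=\{l\}$ and $\|m(t)-m^{\{l\}}\|_1\le1/\theta$ for all $t\ge T_1$.
\end{itemize}
\end{thm}

The next lemma, proved in Appendix~\ref{app:read}, turns the masses into the
network size. Let $\theta_0:=2^{18}\Delta N^5$, which is the value of
$\theta$ for $T=1$ and $B=2N$.

\begin{lem}\label{lem:read}
Let $M=2N$, and let $\mathcal B_l$ be the set of $m\in H_{2N}$ with
$\|m-m^{\{l\}}\|_1\le1/(16N^2)$.
\begin{itemize}
\item[(i)] If $m\in\mathcal B_l$, then $S(m)=\{l\}$ and, for every $i$,
$m_i>0$ and $\lceil(m_i+1/m_i)/2\rfloor=N$.
\item[(ii)] Let the graph be fixed, balanced, and strongly connected. Let
$\dot m=-\cL(\phi(m)+\nu(t))$, where $\nu$ is measurable and
$|\nu_i(t)|\le\theta_0^{-2}$. If $m(t_0)\in H_{2N}$ and
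$\|m(t_0)-m^{\{l\}}\|_1\le1/\theta_0$, then $m(t)\in\mathcal B_l$ for all
$t\ge t_0$.
\end{itemize}
\end{lem}

We say that an algorithm has {\it settled} by time $t_0$ if there is an agent
$l$ such that, at every $t\ge t_0$, all agents output $N$ and $l$ is the only
leader. We can now state the first main result.

\begin{thm}\label{thm:fixed}
Run Algorithm~\ref{alg:fixed} on a fixed, balanced, strongly connected graph.
\begin{itemize}
\item[(a)] It settles in finite time from every $x(0)$ in an open subset of
$\R^N$ of full measure.
\item[(b)] Let $\sigma,\delta\in(0,1]$. Let the $x_i(0)$ be independent with
densities at most $1/\sigma$, and suppose that
$\|2\cdot1_N-\cL x(0)\|_1\le B$ almost surely. With probability at least
$1-\delta$, the algorithm has settled by the time $T_1$ given by
\eqref{eq:theta} and \eqref{eq:T1} with $T=1$.
\item[(c)] Statement (b) remains true if, from time $T_1$ on, arbitrary
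measurable disturbances $|\nu_i(t)|\le\theta_0^{-2}$ are added to the
$\dot x_i$.
\end{itemize}
\end{thm}

\begin{proof}
The vector $m=2\cdot1_N-\cL x$ lies in $H_{2N}$ and solves \eqref{eq:m}. For
fixed $x_N$, the map $(x_1,\dots,x_{N-1})\mapsto(m_1,\dots,m_{N-1})$ is
affine. Up to sign, its determinant is a principal minor of $\cL$ of order
$N-1$. This minor is an integer, and it is nonzero by strong connectivity.
Therefore null sets in $H_{2N}$ have null preimages in $\R^N$. Moreover, in
(b), conditioning on $x_N(0)$ shows that $m(0)$ has density at most
$\sigma^{-(N-1)}\le\sigma^{-N}$.

The average mass is $2$, so there is always a candidate. By
Theorem~\ref{thm:flow}(a) and (b), for almost every $x(0)$ the vector $m(t)$
converges to some $m^{\{l\}}$, and the algorithm settles by
Lemma~\ref{lem:read}(i). Such convergence occurs exactly when $m(t)$ enters
the interior of some $\mathcal B_l$, which is an open condition on $x(0)$.
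This proves (a).

Since $1/\theta\le1/\theta_0\le1/(16N^2)$, statement (b) follows from
Theorem~\ref{thm:flow}(c) and Lemma~\ref{lem:read}(i). With disturbances, we
still have $m\in H_{2N}$, and $\dot m=-\cL(\phi(m)+\nu)$. Hence
Lemma~\ref{lem:read}(ii) gives (c).
\end{proof}

For initial states uniform on $[0,1]$, we can take $\sigma=1$ and
$B=(2+\Delta)N$, which gives \eqref{eq:order}. Part (b) also covers an
{\it arbitrary} initial state whose entries are perturbed independently and
uniformly over intervals of length $\sigma$. Since $T_1$ is logarithmic in
$1/\sigma$, the time stays polynomial in $N$ and $B$ even if $\sigma$ is
exponentially small in $N$.

The second main result allows the links to switch forever.

\begin{thm}\label{thm:switch}
Fix any $\mathcal G(\cdot)$ satisfying Assumption~\ref{asm}. Every solution
of Algorithm~\ref{alg:switch} is bounded. From almost every initial condition
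in $\R^{4N}$, the algorithm settles in finite time.
\end{thm}

\begin{proof}
The right-hand side of \eqref{eq:alg2} is locally Lipschitz in the state and
grows at most linearly, uniformly in time. Thus solutions exist for all time,
and the flow over any finite interval is a locally Lipschitz bijection with a
locally Lipschitz inverse.

{\it Step 1: The thresholds are bounded.} We have $0\le\dot r_i\le2+\Delta$.
Suppose that some $r_i$ is unbounded. For every large integer $k$, it spends
a time of at least $1/(6+3\Delta)$ in $[k+\frac13,k+\frac23]$, where the
injection $\chi(-\cos2\pi r_i)$ is at least $1/2$. The coupling conserves
mass, so $\sum_jm_j\to\infty$. From some time on, therefore, $\max_jm_j\ge3$
and $\sum_jb_j\ge1$.

Adjoin a node $0$ with constant state $0$, heard by each agent $j$ with
weight $b_j(t)$. In every sufficiently late window of length $T$, some $j$
has $\int b_j\ge T/N$, and every agent can be reached from $j$ by
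Assumption~\ref{asm}. By \cite[Theorem~1]{moreau} with root $0$, the
homogeneous part of \eqref{eq:2y} is uniformly exponentially stable. Hence
$y$ is bounded.

Let $K$ be an integer above all $y_j(t)$ and all $r_j(0)$. If
$\rho:=\max_jr_j-K$ is positive, the last two terms of \eqref{eq:2r} vanish
at a maximizing index, so $\dot\rho\le\sin^2\pi\rho\le\pi\rho$. By Gronwall's
inequality, $\rho$ never becomes positive. This is a contradiction.

{\it Step 2: The injection stops.} Each $r_i$ increases to a limit $R_i$, and
every term of \eqref{eq:2r} is integrable over $[0,\infty)$. The first term
shows that $R_i$ is an integer. The last shows that
$\int_0^\infty w_{ij}<\infty$ whenever $R_j>R_i$. If the limits were not all
equal, the edges leaving the set of agents with the largest limit would have
finite total duration, contrary to Assumption~\ref{asm}. So all limits equal
one integer $R$. The injection is zero once $|r_i-R|\le1/4$ for all $i$. From
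then on $m$ solves \eqref{eq:m}, and it converges by
Theorem~\ref{thm:flow}(a).

While $\min_iy_i\le0$, this minimum increases at rate at least $1$. Thus
eventually $y\ge0$, and thereafter $\max_iy_i$ increases at rate at most $1$.
If $\max_iy_i(t)\ge R+2$ at a late time $t$, it follows that
$\sum_i\chi(y_i-r_i)\ge1$ on $[t-1,t]$. Integrability then gives
\begin{align}\label{eq:ybound}
0\le y_i(t)\le R+2\quad\text{for all $i$ and all large $t$.}
\end{align}
Finally, $\max_i|z_i|$ cannot increase while it exceeds
$\sup_{i,t}|y_i(t)|$. Hence every solution is bounded.

{\it Step 3: One leader remains.} For an integer $n\ge0$, let
$A_n\subset\R^N$ be the set of states at time $n$ from which \eqref{eq:m}
keeps two or more candidates forever. It is null by
Theorem~\ref{thm:flow}(a), applied from time $n$. By Step~2, a solution of
\eqref{eq:alg2} with two or more candidates at arbitrarily late times lies in
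$A_n\times\R^{3N}$ at some integer time $n$. The inverse flow maps null sets
to null sets, so the initial conditions of these solutions form a null set.
Consider any other solution.

The sum $Y:=\sum_iy_i$ is bounded and satisfies $\dot Y=N-\sum_ib_iy_i$.
Hence the candidates cannot all disappear, and eventually there is exactly
one, say $l$. From then on, $b_i=c_i=0$ for $i\ne l$, and
\begin{align}\label{eq:balance}
b_ly_l=N-\dot Y.
\end{align}
The long-run average of $b_ly_l$ is therefore $N$. By \eqref{eq:ybound}, this
implies $N\le R+2$ and $\lim b_l>0$. In particular, $m_l>2$ and $c_l=1$ for
all large $t$.

{\it Step 4: The output is $N$.} Let $\epsilon(t):=1/(20(1+r_l^2))$, with
limit $\bar\epsilon>0$. For large $t$,
\[
0\le\bar\epsilon Y\le\frac{(R+2)^2}{20(1+R^2)}\le\frac14.
\]
By \eqref{eq:2z} and \eqref{eq:balance}, the variable
$\zeta:=z_l-N+\bar\epsilon Y$ satisfies
\[
\dot\zeta=\epsilon(\bar\epsilon Y-\zeta)+(\bar\epsilon-\epsilon)\dot Y.
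\]
The last term tends to zero, so all limit points of $\zeta$ lie in $[0,1/4]$.
Consequently $|z_l-N|\le1/3$ for all large $t$.

The other agents obey $\dot z_i=\sum_jw_{ij}(z_j-z_i)$, an order-preserving
system with input $z_l$. If this input is replaced by either constant
$N\pm1/3$, all states converge to that constant, by
\cite[Theorem~1]{moreau} with root $l$. By comparison,
$\limsup_{t\to\infty}|z_i-N|\le1/3$ for every $i$. Hence
$\lceil z_i\rfloor=N$ after a finite time.
\end{proof}

\begin{rem}
Suppose that agents join or leave at finitely many prescribed times. Flows
and coordinate projections pull null sets back to null sets. Hence
Theorems~\ref{thm:fixed}(a) and \ref{thm:switch} apply to a final network
that meets their assumptions, for almost every choice of the states with
which the agents enter. No reset is needed. The time bound applies after such
a change only if the states then satisfy the density hypothesis, for instance
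after a fresh perturbation.
\end{rem}

\begin{rem}
The dependence of $T_1$ on $\delta$ has the right order for each fixed graph.
With initial states uniform on $[0,1]$, all $x_i(0)$ lie in $[0,\eta]$ with
probability $\eta^N$. In that event, Gronwall's inequality gives
$|m_i(t)-2|\le\Delta\eta e^{2\Delta t}$. All agents then remain candidates
before time $\ln(1/(\Delta\eta))/(2\Delta)$. We do not claim that the
exponent of $N$ is sharp.
\end{rem}

\section{Examples}\label{sec:ex}
We illustrate Algorithm~\ref{alg:fixed} with closed-form calculations. For
two agents joined by an undirected edge, let $u:=x_2-x_1$. Then $m=(2+u,2-u)$
and
\[
\dot u=\frac{2u(3-u^2)}{(1+(2+u)^2)(1+(2-u)^2)}.
\]
The exceptional set is the line $x_1=x_2$. From every other state, the masses
tend to $2+\sqrt3$ and $2-\sqrt3$ in some order, and $(m_i+1/m_i)/2\to2$ for
both agents.

Next, consider the 35-agent scenario of \cite{source}, in which components of
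sizes $5$, $10$, $15$, $20$, and $30$ arise by merging and splitting. For a
component of size $N$, the leader's mass at equilibrium is
$s_1=N+\sqrt{N^2-N+1}$, regardless of the topology. The equilibrium values
are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$N$ & leader's mass & other masses & $(m_i+1/m_i)/2$\\ \hline
5 & 9.583 & 0.104 & 4.84\\
10 & 19.539 & 0.051 & 9.80\\
15 & 29.526 & 0.034 & 14.78\\
20 & 39.519 & 0.025 & 19.77\\
30 & 59.513 & 0.017 & 29.76
\end{tabular}
\end{center}
The states $x_i$ themselves do not converge. Their differences do, and they
advance together at a rate close to $1/(2N)$, like synchronized clocks.

\section{Conclusion}\label{sec:con}
On balanced networks, identifiers can be removed from decentralized,
initialization-free size estimation at the cost of a null set of initial
conditions. On a fixed strongly connected graph, one scalar state per agent
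suffices, and the settling time from a randomly perturbed state is polynomial
with high probability. Four states suffice under state-independent, uniformly
jointly connected switching. Two questions remain open here. One is a time
bound for Algorithm~\ref{alg:switch}: injected mass can create new
candidates, which our volume estimate does not cover. The other is counting
by this method on unbalanced digraphs, where the total mass is not conserved.

\appendix

\subsection{Proof of Theorem \ref{thm:flow}}\label{app:flow}
Assumption~\ref{asm} is in force throughout. Solutions of \eqref{eq:m}
satisfy $|\dot m_i|\le\Delta$, and the flow maps are bi-Lipschitz. Write
$\phi_i:=\phi(m_i)$, and define
\[
E(m):=\frac12\sum_i\ln(1+m_i^2),\quad \omega(m):=\max_i\phi_i-\min_i\phi_i.
\]

We first compare two solutions $m$ and $m'$. Let $v:=m-m'$ and
$q:=\phi(m)-\phi(m')$. Since the graph is balanced,
\begin{align}\label{eq:kato}
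\sum_i\sgn(q_i)\dot v_i\le\sum_{i,j}w_{ij}\big(|q_j|-|q_i|\big)=0.
\end{align}
Suppose that $m_i$ and $m_i'$ stay in one common branch during $[a,b]$. Then
$\sgn q_i=\pm\sgn v_i$ there, and so
\begin{align}\label{eq:branch}
\int_a^b\sgn(q_i)\dot v_i=\pm\big(|v_i(b)|-|v_i(a)|\big),
\end{align}
with $+$ for the inner branch and $-$ for an outer branch.

We need three lemmas. The first collects the basic properties of the flow.

\begin{lem}\label{lem:basic}
Every solution of \eqref{eq:m} satisfies the following.
\begin{itemize}
\item[(i)] The norm $\|m(t)\|_1$ is nonincreasing.
\item[(ii)] If $|m_i(t_0)|\le1$, then $|m_i(t)|\le1$ for all $t\ge t_0$.
\item[(iii)] The energy $E(m(t))$ is nonincreasing, and
\[
E(m(t))-E(m(t+T))\ge\frac{\omega(m(t))^2}{18N\Delta T}.
\]
\item[(iv)] If $m(0)\in H_M$, then $m(t)$ converges to a point of
$Z_M:=\{m\in H_M:\omega(m)=0\}$, which is a finite set.
\end{itemize}
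\end{lem}

\begin{proof}
For (i), use \eqref{eq:kato} with $m'=0$, noting that $\sgn\phi(u)=\sgn u$.
For (ii), we have
$\dot m_i\le\Delta(\phi(1)-\phi(m_i))\le\Delta|m_i-1|$. By Gronwall's
inequality, $m_i$ cannot rise above $1$ once it is at most $1$. The argument
at $-1$ is symmetric.

For (iii), balance gives
\begin{align}\label{eq:Edot}
\dot E=-\frac12\sum_{i,j}w_{ij}(\phi_j-\phi_i)^2.
\end{align}
Let $D$ be the decrease of $E$ over $[t,t+T]$. With all integrals taken over
this window, set
\[
I_{ij}:=\int w_{ij}|\phi_j-\phi_i|,\quad I:=\sum_{i,j}I_{ij},\quad
V_i:=\int|\dot m_i|.
\]
Then $\sum_iV_i\le I$, and $I^2\le2N\Delta TD$ by the Cauchy--Schwarz
inequality. If $\int w_{ij}\ge1$, then $|\phi_j-\phi_i|\le I_{ij}$ at some
time in the window. Hence $|\phi_j-\phi_i|\le I_{ij}+V_i+V_j$ at time $t$.
Sum this along a simple path of such edges from a minimizer to a maximizer of
$\phi_i$ at time $t$. We obtain $\omega(m(t))\le3I$, which proves (iii).

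Since $E\ge0$, (iii) implies $\omega(m(t))\to0$. By (i), the solution is
bounded, so its limit set is a nonempty connected subset of $Z_M$. A nonzero
point of $Z_M$ has $k\ge1$ entries equal to some $s\ne0$ and the others equal
to $1/s$, where $ks^2-Ms+N-k=0$. Thus $Z_M$ is finite, and (iv) follows.
\end{proof}

For $M\ge2N$ and $m\in H_M$, the set $S(m)$ is nonempty. Define
$d(m):=\|m-m^{S(m)}\|_1$. The second lemma bounds this distance.

\begin{lem}\label{lem:error}
If $M\ge2N$, $m\in H_M$, and $\|m\|_1\le B$, then $d(m)\le24B^2\omega(m)$.
\end{lem}

\begin{proof}
Let $s:=\max_im_i\in[2,B]$, $S:=S(m)$, $k:=|S|$, and $\omega:=\omega(m)$.
From the identity
\[
\phi(u)-\phi(s)=\frac{(u-s)(1-us)}{(1+u^2)(1+s^2)},
\]
every entry $u$ of $m$ satisfies
\[
|u-s|\,|u-1/s|\le\tfrac54\,\omega s(1+u^2).
\]
If $u>1$, then $u-1/s\ge u/2$, and so $|u-s|\le5\omega Bu$. If $u\le1$, then
$s-u\ge s/2$, and so $|u-1/s|\le\frac52\omega(1+B|u|)$. Let $\widetilde m$
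have the entries $s$ on $S$ and $1/s$ elsewhere. Summing these bounds and
using $B\ge2N$, we get
\[
\|m-\widetilde m\|_1\le5\omega B^2+\tfrac52\omega N\le6B^2\omega.
\]
In particular, $\eta:=|F_k(s)-F_k(s_k)|\le6B^2\omega$.

If $s=s_k$, we are done. Otherwise, by convexity, the slope of the chord of
$F_k$ between $s$ and $s_k$ is at least that between $1$ and $s_k$. The
latter is
\[
\frac{M-N}{s_k-1}\ge\frac M{2s_k}\ge\frac k2.
\]
Hence $k|s-s_k|\le2\eta$. Since the slope is positive, we also have
$(N-k)|1/s-1/s_k|=k|s-s_k|-\eta\le\eta$. Therefore
$\|\widetilde m-m^S\|_1\le3\eta\le18B^2\omega$, and the claim follows.
\end{proof}

The third lemma is the key estimate. An agent that enters the inner branch
gives up one coordinate of the initial state, which we recover from its entry
time. If two or more candidates remain, there are more coordinates to
determine than entry times to specify. This makes the set of such initial
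states thin.

\begin{lem}\label{lem:vol}
Let $M\ge2N$, $t\ge1$, and $0<\tau\le1$. The set of $m(0)\in H_M$ for which
$|S(m(t))|\ge2$ and $d(m(t))<\tau$ has volume at most
$4^N(12N\Delta t)^{N-1}\tau$.
\end{lem}

\begin{proof}
For such a solution, Lemma~\ref{lem:basic}(ii) shows that the sets
\begin{align*}
S&:=S(m(t)),& P_+&:=\{i\notin S:m_i(0)>1\},\\
O&:=\{i:|m_i(0)|\le1\},& P_-&:=\{i:m_i(0)<-1\}
\end{align*}
partition $\cN$. Fix one of the at most $4^N$ partitions, and let
$P:=P_+\cup P_-$ and $p:=|P|$. All entries of $m^S$ are positive and
$d(m(t))<1$, so all entries of $m(t)$ exceed $-1$. Hence each $i\in P_\pm$
first reaches $\pm1$ at some time $t_i\in(0,t]$, and stays in the inner
branch afterwards.

Fix the values $m_i(0)$ for $i\in O$. Divide $[0,t]$ into at most
$2\Delta t/\tau$ closed intervals of length at most $\tau/\Delta$. Group the
solutions into classes according to the interval that contains $t_i$, for
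each $i\in P$. There are at most $(2\Delta t/\tau)^p$ classes.

Take two solutions in one class, with difference $v$, and let
$J_i:=\int_0^t\sgn(q_i)\dot v_i$. We estimate $J_i$ using \eqref{eq:branch}.
\begin{itemize}
\item If $i\in O$, then $v_i(0)=0$ and $J_i=|v_i(t)|\ge0$.
\item If $i\in S$, then $J_i=|v_i(0)|-|v_i(t)|\ge|v_i(0)|-2\tau$, since both
solutions are within $\tau$ of $m^S$ at time $t$.
\item If $i\in P_\pm$, let $[a,b]$ be its interval. The two $i$th coordinates
share an outer branch on $[0,a]$ and the inner branch on $[b,t]$. Their
speeds are at most $\Delta$, so both are within $\tau$ of $\pm1$ on $[a,b]$,
and $\int_a^b|\dot v_i|\le2\tau$. Thus
\begin{align*}
J_i&\ge|v_i(0)|-|v_i(a)|-2\tau+|v_i(t)|-|v_i(b)|\\
&\ge|v_i(0)|-6\tau.
\end{align*}
\end{itemize}
By \eqref{eq:kato}, $\sum_iJ_i\le0$, and therefore $\|v(0)\|_1\le6N\tau$.

Parametrize $H_M$ by omitting one coordinate in $S$. With the coordinates in
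$O$ fixed, $|S|+p-1$ coordinates are free. In these coordinates, the initial
states of each class lie in a cube of side $6N\tau$. The union of the classes
thus has measure at most
\[
\Big(\frac{2\Delta t}\tau\Big)^p(6N\tau)^{|S|+p-1}
\le(12N\Delta t)^{|S|+p-1}\tau,
\]
where we used $|S|\ge2$ and $\tau\le1$. Integration over the coordinates in
$O$ contributes a factor $2^{|O|}$. Since $|S|+p+|O|=N$, summing over the
partitions completes the proof.
\end{proof}

We now prove the three parts of Theorem~\ref{thm:flow}.

{\it Part (a).} The first sentence follows from Lemma~\ref{lem:basic}(ii) and
(iv). Suppose that two agents $i\ne j$ remain candidates forever. By
Lemma~\ref{lem:basic}(ii), there is an integer $n$ after which every
coordinate stays in one branch. Fix $i$, $j$, $n$, and these branches, and
let $A$ be the Borel set of the corresponding states $m(n)$.

Take two points of $A$ in the same $H_M$ that differ only in the coordinates
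$i$ and $j$. By \eqref{eq:kato} and \eqref{eq:branch}, the difference of
their solutions satisfies
\[
|v_i(n)|+|v_j(n)|\le\|v(t)\|_1,\quad\forall t\ge n.
\]
So two distinct such points lead to distinct limits in the finite set $Z_M$.
Hence $A$ has only finitely many points on each line along which $m_i$ and
$m_j$ vary with constant sum and the other coordinates are fixed. By Fubini's
theorem, $A$ is null in $\R^N$ and in every $H_M$. So is its preimage under
the flow from time $0$ to time $n$. A countable union over the fixed choices
proves (a).

{\it Part (b).} Let $\gamma:=T/\theta=1/(2^{14}N\Delta TB^4)$. Since
$18\cdot24^2\le2^{14}$, Lemmas~\ref{lem:basic} and \ref{lem:error} give
\begin{align}\label{eq:drop}
E(m(t))-E(m(t+T))\ge\gamma\,d(m(t))^2.
\end{align}
The gradient of $E$ at $m^S$ is a multiple of $1_N$, and $|\phi'|\le1$. By
Taylor's theorem, for all $m\in H_M$ with $\|m\|_1\le B$ and all nonempty
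$S$,
\begin{align}\label{eq:taylor}
|E(m)-E(m^S)|\le\tfrac12\|m-m^S\|_1^2\le2B^2.
\end{align}
If $S(m(t_0))=\{l\}$, the candidate set can neither grow nor become empty, so
it remains $\{l\}$. By \eqref{eq:drop}, $d(m(t))\to0$. Hence
$W:=E(m)-E(m^{\{l\}})$ decreases to $0$. Then \eqref{eq:drop} and
\eqref{eq:taylor} yield, for $t\ge t_0$,
\begin{align}\label{eq:sandwich}
\gamma d^2\le W\le\tfrac12d^2,\qquad W(t+T)\le(1-2\gamma)W(t).
\end{align}
It follows that
\[
d(m(t))^2\le\frac{e^{2\gamma}}{2\gamma}\,e^{-2(t-t_0)/\theta}\,d(m(t_0))^2.
\]
Since $e^{2\gamma}\le2$ and $1/\gamma\le\theta$, this proves (b).

{\it Part (c).} Let $\Lambda:=N\ln(\theta/\sigma)+\ln(1/\delta)$. Let
$t_*=nT$ be the smallest multiple of $T$ with $t_*\ge32N\theta\Lambda$. Then
$t_*\le T_1$. Define
\[
\tau:=3Be^{-t_*/(8N\theta)}\le3B\theta^{-4N}\le\theta^{-2}.
\]

We claim that {\it every} solution in $H_M$ with $\|m(0)\|_1\le B$ satisfies
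$d(m(kT))<\tau$ for some $k\in\{1,\dots,n\}$. Suppose not. The set $S(m(kT))$
takes at most $N$ values, each on a block of consecutive indices $k$. Fix one
value $S$, and put $W_k:=E(m(kT))-E(m^S)$. For $k$ in its block,
\eqref{eq:drop} and \eqref{eq:taylor} give
\[
W_k-W_{k+1}\ge\gamma\max\{2|W_k|,\tau^2\}\ge\gamma a_k,
\]
where $a_k:=|W_k|+\tau^2/2$. Consider the increasing function
\[
h(W):=\int_0^W\frac{du}{|u|+\tau^2/2}.
\]
Its integrand is at least $1/(2a_k)$ on $[W_k-\gamma a_k,W_k]$, so
$h(W_k)-h(W_{k+1})\ge\gamma/2$. All $W_k$ lie in $[-2B^2,2B^2]$, over which
$h$ varies by $2\ln(1+4B^2/\tau^2)<4\ln(3B/\tau)$. The block therefore has
fewer than $(8/\gamma)\ln(3B/\tau)=n/N$ indices. At most $N$ such blocks
cannot cover $n$ indices, and the claim is proved.

Next, apply Lemma~\ref{lem:vol} at the $n\le t_*$ times $T,2T,\dots,nT$. The
probability that $d<\tau$ and $|S|\ge2$ hold together at one of these times
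is at most
\begin{align*}
\Big(\frac{48N\Delta t_*}\sigma\Big)^N\tau
&\le3B\Big(\frac{768N^3\Delta\theta}\sigma\Big)^Ne^{-t_*/(16N\theta)}\\
&\le(\theta^2/\sigma)^Ne^{-2\Lambda}\le\delta.
\end{align*}
The first inequality uses $t_*\le16N^2\theta\,e^{t_*/(16N^2\theta)}$, and the
second uses $2304BN^3\Delta\le\theta$.

Outside this event, the claim provides a time $kT\le T_1$ at which there is
exactly one candidate and $d<\tau$. By part (b), this candidate remains the
only one, and $d\le\sqrt\theta\,\tau\le1/\theta$ at all later times. This
proves (c).\hfill$\square$

\subsection{Proof of Lemma \ref{lem:read}}\label{app:read}
(i) The number $s:=s_1$ satisfies $s+(N-1)/s=2N$. Since $s>1$, we have
$s>N+1$, and hence $2N-1<s<2N$. For $m\in\mathcal B_l$, it follows that
$m_l>1$ and $0<m_i<1$ for $i\ne l$. The common value
$\bar\phi:=\phi(s)=\phi(1/s)$ satisfies
\[
\frac1{2\bar\phi}=\frac{s+1/s}2=N-\frac{N-2}{2s}\in\Big(N-\frac14,N\Big].
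\]
In particular, $\bar\phi\ge1/(2N)$. Since
$|\phi_i-\bar\phi|\le1/(16N^2)\le\bar\phi/2$, we get
\[
\Big|\frac1{2\phi_i}-\frac1{2\bar\phi}\Big|
\le\frac{|\phi_i-\bar\phi|}{\bar\phi^2}\le\frac14.
\]
Thus $(m_i+1/m_i)/2=1/(2\phi_i)$ differs from $N$ by less than $1/2$.

(ii) By (i), every $m\in\mathcal B_l$ has $S(m)=\{l\}$ and $\|m\|_1=2N$.
Apply \eqref{eq:sandwich} to the undisturbed solution starting at $m$, and
use Lemma~\ref{lem:error}. We find that, everywhere on $\mathcal B_l$,
\[
d^2/\theta_0\le W\le d^2/2,\qquad d\le96N^2\omega.
\]
By the Cauchy--Schwarz inequality along a path, the sum in \eqref{eq:Edot} is
at least $\omega^2/N$. Also, $1_N^T\cL=0$ implies
$|\phi(m)^T\cL\nu|\le\omega\|\cL\nu\|_1$. Along the disturbed solution,
therefore,
\[
\dot W\le-\frac{\omega^2}{2N}+\frac{2N\Delta\,\omega}{\theta_0^2}.
\]
If $m\in\mathcal B_l$ and $W\ge\theta_0^{-2}/2$, then $d\ge1/\theta_0$. In
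that case $\omega\ge1/(96N^2\theta_0)>4N^2\Delta/\theta_0^2$, and so
$\dot W<0$. Initially $W\le\theta_0^{-2}/2$, so this bound persists as long
as $m\in\mathcal B_l$. It implies $d\le\theta_0^{-1/2}<1/(16N^2)$. Hence the
solution never reaches the boundary of $\mathcal B_l$.\hfill$\square$

\end{document}
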